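# A Dichotomy for State Reduction in Impulse Control with Delay, with Applications to Diffusions and Lévy Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study impulse control and switching of weak Feller processes with execution delay and decision lag, and ask whether the list of pending orders can be replaced by a state of fixed dimension. Assuming backward uniqueness and irreducibility, we prove that there are only two cases. If the orders satisfy an intertwining identity with the transition semigroups, the problem is equivalent to one without delay on the same state space. Otherwise, for a sufficiently small decision lag, every continuous statistic that determines the values of all rewards needs at least $n/2$ coordinates for $n$ pending orders, and at least $n$ in pure impulse and pure switching models. The same bound holds for Markovian reductions of a single generic running reward. We characterize the first case for smooth elliptic diffusions with a complete metric, and for one-to-one impulses of Lévy processes with positive densities. For nondegenerate diffusions with impulses given by a flow, all coefficients having bounded derivatives, the obstruction survives approximation: $2^n$ states are needed at an accuracy polynomial in $1/n$.

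**Keywords:** impulse control, execution delay, decision lag, Feller Markov process, sufficient statistic, inventory position, Smith predictor

## 1. Introduction

A controller whose orders are executed with a delay has to take into account the orders that are still pending. Sometimes this costs nothing. In an inventory with backlogging it is enough to add them to the stock. This observation goes back to Karlin and Scarf [8], who also noted that it fails when unmet demand is lost. Bar-Ilan and Sulem [2] and Øksendal and Sulem [17] obtained reductions of this kind in continuous time, under conditions that cover Lévy processes with additive impulses and their exponentials with proportional impulses. In control theory the same role is played by the Smith predictor and by Artstein's reduction [1]. For deterministic systems these extend to nonlinear dynamics, see Krstic [11].

A second line of research makes no structural assumption and includes all pending orders in the state. Bruder and Pham [5] developed it for diffusions. Palczewski and Stettner [18] solved the problem for weak Feller processes with any execution delay $\Delta$ and any decision lag $h>0$. The dimension of their state grows like $\Delta/h$, and they point to the resulting infinite system as an obstacle to removing the lag. This leaves open whether the growth belongs to the problem or to the method, and whether models outside the classical ones have some other summary of fixed dimension.

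We answer these questions under two assumptions, backward uniqueness and irreducibility. The answer depends on the identity

$$P_r\,\Gamma=\psi_r\,P_r,\qquad 0\le r\le\Delta, \tag{1}$$

where $P_r$ is the transition semigroup, $\Gamma$ is an impulse and the $\psi_r$ are maps of the state space. It says that applying $\Gamma$ after $r$ units of time has the same effect, in law, as applying $\psi_r$ at once. If (1) holds for all impulses, the delay can be removed without adding a coordinate. If it fails for one impulse, then for small $h$ the value functions determine the execution times of $n$ pending orders, and no continuous summary with fewer than $n$ coordinates exists. This is Theorem 3.1, which also covers switching between regimes.

The lower bound in Theorem 3.1 concerns summaries that serve all rewards. Theorem 3.4 extends it to Markovian reductions of one generic running reward. Under an additional condition satisfied by additive orders, it also extends it to summaries that only determine optimal decisions.

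In Section 4 we solve (1) for elliptic diffusions with a complete metric and for Lévy processes with positive densities. One consequence is a converse to the Smith predictor. Consider a system with constant nondegenerate noise, a smooth drift with bounded derivatives, and a delayed input acting in all directions. It has a continuous summary of dimension independent of $h$ if and only if the drift is affine. In Section 5 we show, for diffusions with impulses generated by a vector field, that approximate summaries in the second case need exponentially many states.

Finite dimensional reductions have been studied for delays in the *state* by Larssen and Risebro [13] and Federico and Tankov [7]. For delayed Markov decision processes, Lee, Kim and Han [14] merge states with the same predicted law and show that this is exact for deterministic dynamics. With noise the predicted law is not enough, because the value also depends on how the prediction will be revised. Our proof exploits this. It uses Blackwell's principle [3] that decision problems determine the distribution of a posterior, and then reads the execution times from the supports of these distributions. The commutator criterion of Section 4 is in the spirit of estimation algebras in filtering [4], and for smooth maps the equations behind it are the determining equations for symmetries of a diffusion, see [6]. To our knowledge, the necessity of (1) and the lower bounds are new.

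Section 2 introduces the model and the maps $\psi_r$. The dichotomy is proved in Section 3 and made explicit in Section 4. Section 5 treats approximate summaries and ends with remarks.

## 2. The model and properties of weak Feller kernels

Let $E$ be a locally compact separable metric space. We write $\mathcal C$ for the continuous bounded functions on $E$, $\mathcal C_0$ for those vanishing at infinity, and $\mathcal P$ for the probability measures with the weak topology. For a Markov kernel $Q$, the measure $Q(x,\cdot)$ is denoted by $Q(x)$. A map $\psi:E\to E$ is identified with the kernel $\psi\varphi=\varphi\circ\psi$. Products of kernels are therefore read in chronological order.

Let $\Theta$ be a compact metric space of actions. An action $\xi$ has a map $\Gamma_\xi:E\to E$ and a conservative Markov semigroup $(P^\xi_t)$ on $\mathcal C_0$. We assume that $\Gamma_\xi(x)$ is jointly continuous, and that $(t,\xi)\mapsto P^\xi_t\varphi\in\mathcal C_0$ is continuous on $[0,\infty)\times\Theta$ for $\varphi\in\mathcal C_0$. The execution of $\xi$ shifts the process $X$ by $\Gamma_\xi$. The process then follows $P^\xi$ until the next execution.

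The model is a *pure impulse* model if $P^\xi=P$ for all $\xi$, and a *pure switching* model if every $\Gamma_\xi$ is the identity. In general it is the model of [18] on $E\times\Theta$, and we use the construction of the controlled process from [18, 19].

Fix $\Delta>0$, $h>0$ and a horizon $T>2\Delta$. A *configuration*

$$z=\big(x,\xi_0,(\delta_1,\xi_1),\dots,(\delta_n,\xi_n)\big),\qquad 0<\delta_i\le\Delta,\quad \delta_{i+1}\ge\delta_i+h,$$

lists the position, the current regime, and the pending actions with the times left until their execution. It is *free* if $n=0$ or $\delta_n\le\Delta-h$. We start from free configurations, where an order may be placed immediately. Otherwise one also records the remaining waiting time, as in [18]; this coordinate plays no role below.

A strategy is a sequence of stopping times $\tau_i$ with $\tau_{i+1}\ge\tau_i+h$, together with $\mathcal F_{\tau_i}$-measurable actions $\zeta_i$ executed at $\tau_i+\Delta$. A *reward* is a triple $(f,g,c)$ of continuous bounded functions. Its value is the supremum over strategies

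$$v(z)=\sup\ \mathbb E^z\Big\{\int_\Delta^T f(t,X(t))\,dt+g(X(T))+\sum_i 1_{\{\tau_i+\Delta\le T\}}\,c\big(\tau_i+\Delta,X_-(\tau_i+\Delta),\zeta_i\big)\Big\}, \tag{2}$$

where $X_-$ is the position before the shift. We omit the running reward on $[0,\Delta]$ and the rewards of orders already pending, since no strategy affects them. A map $S$ on free configurations is a *sufficient statistic* if $S(z)=S(z')$ implies $v(z)=v(z')$ for every reward.

The following assumptions are in force throughout.

(A1) For $t>0$ and $\eta,\xi\in\Theta$, the map $\mu\mapsto\mu P^\eta_t\Gamma_\xi$ is one-to-one on $\mathcal P$.

(A2) For $t>0$, $\xi\in\Theta$ and $x\in E$, the measure $P^\xi_t(x)$ has full support.

Assumption (A2) holds for elliptic diffusions on connected manifolds and for irreducible chains. The next lemma gives conditions for (A1).

**LEMMA 2.1** *Assumption (A1) holds if all $\Gamma_\xi$ are one-to-one and each semigroup is of one of the following types:*

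*i) the semigroup of a Lévy process;*

*ii) an analytic semigroup on $\mathcal C_0$;*

*iii) the semigroup of $dX=\beta(X)dt+\sigma\,dB$ on $\mathbb R^d$, where $\sigma$ is constant and invertible and $\beta$ has bounded derivatives of all positive orders.*

***Proof.*** A one-to-one continuous map is a Borel isomorphism onto its image. It therefore suffices to show that $\mu P_{t_0}=0$ implies $\mu=0$ for a finite signed measure $\mu$. In (i) the characteristic function of an increment has no zeros. In (ii) the function $t\mapsto\langle\mu,P_t\varphi\rangle$ is analytic on $(0,\infty)$ and vanishes for $t\ge t_0$, hence everywhere.

In (iii), let $\phi_t$ be the flow of $\beta$. The process $\phi_{-t}(X(t))$ has the diffusion coefficient $(D\phi_t)^{-1}\sigma$ and is uniformly elliptic on $[0,t_0]$. Its coefficients and their spatial derivatives are bounded and Lipschitz in time. By the Gaussian bounds, its density started from $\mu$ is an $H^2$-valued solution of the forward equation on $(0,t_0]$. Such a solution vanishes identically if it vanishes at $t_0$, by the backward uniqueness theorem of Lions and Malgrange [15]. Let $t\to0$. ■

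Type (ii) includes bounded generators and reflected Brownian motion with constant drift, see [16]. The maps $\Gamma_\xi$ need not always be one-to-one. For Brownian motion and $\Gamma_\xi(x)=x\vee\xi$, (A1) holds because the density of $\mu P_t$ is analytic.

The weak Feller property enters through the following lemma.

**LEMMA 2.2**

*i) The map $(r,\xi,y)\mapsto P_r^\xi(y)\in\mathcal P$ is continuous. If $r_k\to r$, $\xi_k\to\xi$ and $P^{\xi_k}_{r_k}(y_k)\to\mu$ in $\mathcal P$, then $y_k$ converges to the unique $y$ with $\mu=P^\xi_r(y)$. In particular, $\mathcal M^\xi_r=\{P^\xi_r(y):y\in E\}$ is closed in $\mathcal P$.*

*ii) The space $P_r^\xi\,\mathcal C_0$ is dense in $\mathcal C_0$.*

***Proof.*** (i) Vague continuity is assumed, and it is weak continuity because the semigroups are conservative. Choose $\varphi\in\mathcal C_0$ with $\langle\mu,\varphi\rangle>0$. The functions $P^{\xi_k}_{r_k}\varphi$ converge in $\mathcal C_0$, so $(y_k)$ is relatively compact. Each limit point $y$ satisfies $\mu=P_r^\xi(y)$, and by (A1) there is only one such point.

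(ii) A signed measure annihilating this space has total mass zero, so it is a multiple of a difference of two probability measures. It vanishes by (A1). ■

Call $r\ge0$ *good* for the pair $(\eta,\xi)$ if there is a map $\psi_r=\psi_r^{\eta\xi}:E\to E$ such that

$$P^\eta_r\,\Gamma_\xi=\psi_r\,P^\xi_r. \tag{3}$$

Zero is good, with $\psi_0=\Gamma_\xi$. The *reach* $s(\eta,\xi)$ is the supremum of those $s$ for which all $r\in[0,s]$ are good.

Let $Q^z_{t,u}$ denote the transition kernel from time $t$ to time $u$, including the executions in $(t,u]$, when we start from $z$ and place no new orders.

**LEMMA 2.3**

*i) The set of good $r$ is closed. Where it exists, $\psi_r^{\eta\xi}(y)$ is unique and jointly continuous in all its arguments. For $r>0$ it is one-to-one in $y$.*

*ii) If $r$ and $r+q$ are good and $q\geq 0$, then*

$$P_q^\eta\,\psi_r=\psi_{r+q}\,P^\xi_q. \tag{4}$$

*The map $\psi_r$ has dense range for $0\le r<s(\eta,\xi)$.*

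*iii) If $\delta_i\le s(\xi_{i-1},\xi_i)$ for $i=1,\dots,n$, then*

$$Q^z_{0,u}=\psi^{\xi_0\xi_1}_{\delta_1}\cdots\psi^{\xi_{n-1}\xi_n}_{\delta_n}\,P^{\xi_n}_u,\qquad u\ge\delta_n. \tag{5}$$

***Proof.*** Assertion (i) follows from Lemma 2.2(i) and (A1). For (ii), write

$$P^\eta_q\psi_rP^\xi_r=P^\eta_{q+r}\Gamma_\xi=\psi_{r+q}P^\xi_qP^\xi_r$$

and cancel $P_r^\xi$ by (A1). For $q>0$, (4) and (A2) show that $\psi_r$ carries a probability measure to one with full support. For (iii), apply (3) repeatedly, beginning with $P^{\xi_0}_{\delta_1}\Gamma_{\xi_1}P^{\xi_1}_{\delta_2-\delta_1}=\psi^{\xi_0\xi_1}_{\delta_1}P^{\xi_1}_{\delta_2}$. ■

## 3. The dichotomy

This section contains the main result. Its two parts are proved in Subsections 3.1 and 3.2. Subsection 3.3 treats two other notions of a summary.

**THEOREM 3.1** *Assume (A1)-(A2).*

*i) Suppose that $s(\eta,\xi)\ge\Delta$ for all $\eta,\xi$, and put*

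$$\Psi(z)=\psi^{\xi_{n-1}\xi_n}_{\delta_n}\circ\dots\circ\psi^{\xi_0\xi_1}_{\delta_1}(x).$$

*Then $(\Psi(z),\xi_n)$ is a sufficient statistic. More precisely, $v(z)=\hat v(\Psi(z),\xi_n)$, where $\hat v$ is the value of the problem (6) below, which has decision lag $h$ and no delay. The strategies of the two problems correspond to each other and earn the same expected rewards.*

*ii) Otherwise there is $s\in[0,\Delta)$, independent of $h$, with the following property. For every $x\in E$ and every $n\geq 1$ with $nh<\Delta-s$, there is a set $\mathcal Z_n$ of free configurations, with position $x$ and $n$ pending orders, on which every sufficient statistic is one-to-one. Its members differ only in $k$ of the execution times, which range over a nonempty open subset of $\mathbb R^k$. Here $k=n$ in pure impulse and pure switching models, and $k=\lceil n/2\rceil$ in general.*

*In particular, in case (ii) a sufficient statistic with values in $\mathbb R^N$ that is continuous in the execution times has $N\ge k$.*

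In case (i) we say that the delay is *removable*.

### 3.1. Removal of the delay

The problem without delay has the state $(Y,\eta)\in E\times\Theta$. Between orders $Y$ follows $P^\eta$. An order $\zeta$ moves $(y,\eta)$ at once to $(\psi_\Delta^{\eta\zeta}(y),\zeta)$. With $P_\Delta$ acting on the space variable, the functional is

$$\begin{aligned}\mathbb E\Big\{&\int_0^{T-\Delta}P_\Delta^{\eta(t)}f\big(t+\Delta,Y(t)\big)dt+P_\Delta^{\eta(T-\Delta)}g\big(Y(T-\Delta)\big)\\&+\sum_i1_{\{\tau_i\le T-\Delta\}}P_\Delta^{\eta_-(\tau_i)}c\big(\tau_i+\Delta,Y_-(\tau_i),\zeta_i\big)\Big\}.\end{aligned} \tag{6}$$

***Proof of Theorem 3.1(i).*** Let $z(t)$ be the configuration at time $t$, let $\eta(t)$ be the action ordered last, and put $Y(t)=\Psi(z(t))$. Orders placed after $t$ are executed after $t+\Delta$. By (5) and the Markov property,

$$\mathrm{Law}\big(X(t+\Delta)\mid\mathcal F_t\big)=P_\Delta^{\eta(t)}(Y(t)). \tag{7}$$

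Suppose first that no new orders are placed. Taking expectations in (7) and using (5) once more gives

$$\mathrm{Law}(Y(t))\,P_\Delta^{\xi_n}=P_t^{\xi_n}(Y(0))\,P_\Delta^{\xi_n}.$$

By (A1), $Y(t)$ has the law $P_t^{\xi_n}(Y(0))$. This holds for every initial configuration, so the Markov property of $z(\cdot)$ shows that $Y$ is a Markov process with the semigroup $P^{\xi_n}$. By Lemma 2.3(i) it is right-continuous, and $Y(t)$ is a continuous one-to-one function of $X(t)$. Hence $X$ and $Y$ generate the same filtration.

A new order $\zeta$ appends $(\Delta,\zeta)$ to the configuration, which moves $Y$ by $\psi_\Delta^{\eta\zeta}$. Apply the preceding paragraph after each ordering time, using the strong Markov property. By induction, $(Y,\eta)$ is the controlled process of the problem without delay, and the two problems have the same strategies.

Finally, the conditional law of $X_-(\tau_i+\Delta)$ given $\mathcal F_{\tau_i}$ is $P_\Delta^{\eta_-(\tau_i)}(Y_-(\tau_i))$. This and (7) turn the expectation in (2) into (6), term by term. ■

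### 3.2. Recovery of the execution times

For a free configuration $z$ and no new orders, define the *forecast*

$$\nu_t^z=Q^z_{t,t+\Delta}(X(t))=\mathrm{Law}\big(X(t+\Delta)\mid\mathcal F_t\big).$$

It is a random element of $\mathcal P$. Write $z\sim z'$ if $\nu_t^z$ and $\nu_t^{z'}$ have the same distribution for all but finitely many $t\in(0,\Delta)$. Put

$$\varrho(z,z')=\sup\big\{|v(z)-v(z')|:\ f=g=0,\ \|c\|\le1\big\}.$$

**LEMMA 3.2** *If $t\in(0,\Delta)$ is not an execution time of $z$ or $z'$, then*

$$\big|\mathbb E\langle\nu_t^z,\varphi\rangle^+-\mathbb E\langle\nu_t^{z'},\varphi\rangle^+\big|\le\|\varphi\|\,\varrho(z,z'),\qquad\varphi\in\mathcal C. \tag{8}$$

*In particular, $\varrho(z,z')=0$ implies $z\sim z'$.*

***Proof.*** We may assume $\|\varphi\|=1$. Let $I_k\subset(0,\Delta)$ be open intervals of length less than $h$ that shrink to $t$. Let $\chi_k$ be continuous, with values in $[0,1]$, equal to $1$ at $t$ and to $0$ outside $I_k$. Denote by $v_k$ the value for $f=g=0$ and

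$$c_k(u,x,\xi)=\chi_k(u-\Delta)\big(\varphi(x)+1\big)-1.$$

Then $-1\le c_k\le\varphi\le1$. The strategy that orders at $t$ if $\langle\nu^z_t,\varphi\rangle>0$, and never otherwise, shows that $v_k(z)\ge\mathbb E\langle\nu^z_t,\varphi\rangle^+$.

Conversely, at most one order is placed in $I_k$, and every other order executed by time $T$ earns $-1$. The total reward is therefore at most $1_{\{\tau_1\in I_k\}}\varphi(X_-(\tau_1+\Delta))$. Conditioning on $\mathcal F_{\tau_1}$ gives

$$v_k(z)\le\mathbb E\sup_{u\in I_k}\langle\nu^z_u,\varphi\rangle^+.$$

The function $(u,y)\mapsto Q^z_{u,u+\Delta}\varphi(y)$ is continuous for $u$ near $t$, and $X$ is almost surely continuous at $t$. Thus $v_k(z)\to\mathbb E\langle\nu_t^z,\varphi\rangle^+$. The same holds for $z'$, which proves (8).

A finite signed measure on $\mathcal P$ is determined by the integrals of $\langle\cdot,\varphi\rangle^+$, $\varphi\in\mathcal C$. Indeed, replacing $\varphi$ by $\varphi-K$, $K\in\mathbb R$, determines its image under $\langle\cdot,\varphi\rangle$. The Cramér-Wold argument then gives all finite dimensional marginals. This proves the last assertion. ■

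The next lemma is the main step. We compare two schedules at the last place where they differ and cancel everything that follows. The time of the forecast is chosen so that exactly one of the remaining orders is out of reach.

**LEMMA 3.3** *Let $z,z'$ be free configurations with the same actions $\xi_0,\dots,\xi_n$, and put $s=\min_i s(\xi_{i-1},\xi_i)$. Suppose that all their execution times exceed $s$, and that $j$ is the largest index with $\delta_j\ne\delta_j'$. If $s(\xi_{j-1},\xi_j)=s$, then $z\not\sim z'$.*

***Proof.*** Suppose $z\sim z'$. We may assume $\delta_j<\delta_j'$. Put $u=\delta'_j$, $\delta_0'=0$ and

$$\varepsilon=\min\big(u-\delta_j,\ u-\delta'_{j-1},\ u-s\big)>0.$$

Take $r\in(s,s+\varepsilon)$ and $t=u-r\in(0,\Delta)$. After excluding finitely many $r$, the time $t$ is not an execution time and the two forecasts at $t$ have the same distribution.

After time $u$ the schedules coincide, so $R=Q^z_{u,t+\Delta}=Q^{z'}_{u,t+\Delta}$. The map $\mu\mapsto\mu R$ is continuous and, by (A1), one-to-one. It has a Borel inverse on its image. Hence

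$$Q^z_{t,u}(X(t))\quad\text{and}\quad Q^{z'}_{t,u}(X'(t))\quad\text{have the same distribution}, \tag{9}$$

where $X'$ is the process started from $z'$.

Consider the orders of $z$ with index $i\le j$ and the orders of $z'$ with index $i<j$. By the choice of $\varepsilon$, those still pending at $t$ have less than $s$ units of time left. If $s=0$ there are none. Formula (5), applied to these orders, gives

$$Q^z_{t,u}=\Lambda\,P_r^{\xi_j},\qquad Q^{z'}_{t,u}=\Lambda'\,P_r^{\xi_{j-1}}\Gamma_{\xi_j},$$

where $\Lambda$ and $\Lambda'$ are possibly empty compositions of maps $\psi$. By Lemma 2.3, $\Lambda'$ is continuous with dense range. By (A2), the law of $\Lambda'(X'(t))$ has full support.

The first random measure in (9) belongs to $\mathcal M_r^{\xi_j}$, so the second does almost surely. Thus the set

$$\big\{y\in E:\ P_r^{\xi_{j-1}}(y)\,\Gamma_{\xi_j}\in\mathcal M_r^{\xi_j}\big\}$$

contains $\Lambda'(X'(t))$ almost surely. It is closed by Lemma 2.2, so it equals $E$. This says that $r$ is good for $(\xi_{j-1},\xi_j)$.

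The good set is closed, so it contains $[s,s+\varepsilon]$ as well as $[0,s]$. This contradicts $s(\xi_{j-1},\xi_j)=s$. ■

***Proof of Theorem 3.1(ii).*** Choose $\eta,\xi$ with $s:=s(\eta,\xi)<\Delta$. Exchanging them if necessary, we have $s\le s(\xi,\eta)$. Let $\xi_0,\xi_1,\xi_2,\dots$ be $\eta,\xi,\eta,\dots$. The set

$$\{\delta\in\mathbb R^n:\ \delta_1>s,\ \ \delta_{i+1}>\delta_i+h,\ \ \delta_n<\Delta-h\}$$

is open and nonempty. Fix the coordinates with even indices at those of one of its points, and let $\mathcal Z_n$ be the resulting family. By Lemmas 3.3 and 3.2, distinct members satisfy $z\not\sim z'$ and $\varrho(z,z')>0$. Every sufficient statistic separates them.

If $s(\xi,\eta)=s$, no coordinate has to be fixed. In a pure impulse model the reach does not depend on $\eta$, so we can take $\eta=\xi$. In a pure switching model, let $r<s(\eta,\xi)$. Then $P_r^\eta=\psi_rP_r^\xi$, and the range of $\psi_r$ is dense by Lemma 2.3 and closed by Lemma 2.2. So $\psi_r$ is a bijection and $P_r^\xi=\psi_r^{-1}P_r^\eta$. This argument applies to every pair, so the reach is symmetric.

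The last assertion of the theorem follows from the invariance of domain. ■

**Example.** Let $X$ be a Brownian motion with drift, reflected at $0$, and let $\Gamma_\xi(x)=x+\xi$ with $\xi>0$. This is an inventory with lost sales. The range of $\Gamma_\xi$ is not dense in $[0,\infty)$, so the reach is $0$ by Lemma 2.3(ii). A continuous sufficient statistic needs $n$ coordinates for every $n<\Delta/h$.

**Example.** Neither assumption can simply be dropped. For Brownian motion with $\Gamma\equiv0$, (A1) fails, and for $n\geq1$ the value depends only on $\delta_n$. Next let $E=\{0,1,2,\dots\}$, let the only transition be from $0$ to $1$ at rate one, and let $\Gamma(x)=x+2$. Then (A2) fails, and the value depends only on $x$, $\delta_1$ and $n$. In both models (3) fails for every $r>0$.

### 3.3. A single reward and optimal decisions

Fix a running reward $f$. A *Markovian reduction* for $f$ is a family of Borel maps $S_t$, $0\le t\le T-\Delta$, from configurations to a standard Borel space, with two properties when no new orders are placed:

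a) for $t\le u$, the law of $S_u(z(u))$ given $z(t)=z$ is a Borel function of $S_t(z)$;

b) $\mathbb E\{f(u+\Delta,X(u+\Delta))\mid z(u)=z\}$ is a Borel function of $S_u(z)$.

Thus the reduced state is Markovian and determines the expected reward at the first time that a present decision can affect. The inventory position and the state of (6) have both properties. Nothing is required of $g$ and $c$.

**THEOREM 3.4** *Assume (A1)-(A2) and that the delay is not removable. Let $\mathcal Z_n$ be the sets constructed above.*

*i) There is a dense $G_\delta$ set of $f\in C([0,T];\mathcal C_0)$, independent of $n$ and $h$, such that in every Markovian reduction for $f$ the map $S_0$ is one-to-one on $\mathcal Z_n$.*

*ii) Consider a pure impulse model in which some $\Gamma_{\xi^*}$ has no invariant probability measure. For distinct $z,z'\in\mathcal Z_n$ there is a bounded upper semicontinuous $c$ such that, with $f=g=0$, every optimal strategy from one of them orders at time $0$ and no optimal strategy from the other does.*

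***Proof.*** (i) Let $P=P^{\xi_n}$, which is one of at most two semigroups. We first show that for a dense $G_\delta$ set of $f$ the functions

$$P_qf(2\Delta+q,\cdot),\qquad 0\le q\le T-2\Delta, \tag{10}$$

span a dense subspace of $\mathcal C_0$. Fix $\varphi\in\mathcal C_0$ and $\varepsilon>0$. The set of $f$ whose span is at distance less than $\varepsilon$ from $\varphi$ is open.

To see that it is dense, put $\tilde f=f+\lambda\chi\varphi$ with $\lambda>0$ small. Here $\chi$ is a continuous function of time with values in $[0,1]$, $\chi(2\Delta)=1$ and $\chi(2\Delta+q)=0$. Then

$$\lambda^{-1}\big(\tilde f(2\Delta)-P_q\tilde f(2\Delta+q)\big)=\varphi+\lambda^{-1}\big(f(2\Delta)-P_qf(2\Delta+q)\big),$$

and the last term tends to $0$ as $q\to0$. Baire's theorem proves the claim. By continuity, rational $q$ suffice in (10).

Take such an $f$ and $t\in(0,\Delta)$. By (a) and (b), each of the random variables

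$$\big\langle\nu_t^z,\,P_{\Delta-t}P_qf(2\Delta+q,\cdot)\big\rangle=\mathbb E^z\big\{f(2\Delta+q,X(2\Delta+q))\mid\mathcal F_t\big\}$$

is a Borel function of $S_t(z(t))$. Their joint law therefore depends only on $S_0(z)$. By Lemma 2.2(ii) they determine $\nu_t^z$. So for $z,z'\in\mathcal Z_n$, the equality $S_0(z)=S_0(z')$ implies $z\sim z'$, and hence $z=z'$.

(ii) Take $t\in(0,\Delta)$, $\varphi\in\mathcal C$ with $\|\varphi\|\le1$, and $|K|\le1$. Put $c(\Delta,x,\xi^*)=K$, $c(t+\Delta,x,\xi)=\varphi(x)$, and $c=-3$ elsewhere. An order that earns $-3$ is worse than never ordering again.

Let $\mu_t=Q^z_{t,\Delta}(X(t))$, so that $\nu^z_t=\mu_tP_t$. Ordering $\xi^*$ at time $0$ is strictly better or strictly worse than waiting according as $K$ is above or below

$$\mathbb E\langle\mu_tP_t,\varphi\rangle^+-1_{\{t\ge h\}}\,\mathbb E\langle\mu_t\Gamma_{\xi^*}P_t,\varphi\rangle^+\in[-1,1].$$

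If these thresholds differ for $z$ and $z'$ for some $t$ and $\varphi$, choose $K$ between them.

Suppose they never differ, and let $D$ be the difference of the distributions of $\mu_t$ under $z$ and $z'$. By the last paragraph of the proof of Lemma 3.2 and by (A1), $D=0$ if $t<h$, while $D$ is invariant under $\mu\mapsto\mu\Gamma_{\xi^*}$ if $t\ge h$. In the latter case the image of $|D|$ dominates $|D|$ and has the same mass, so $|D|$ is invariant too. Then $\int\mu\,|D|(d\mu)$ is a finite invariant measure of $\Gamma_{\xi^*}$, which forces $D=0$. We obtain $z\sim z'$, a contradiction. ■

## 4. Diffusions and Lévy processes

We now decide which case of Theorem 3.1 occurs for two basic classes of weak Feller processes. No smoothness of the impulses is assumed.

### 4.1. Elliptic diffusions

Let $E$ be a connected smooth manifold of dimension $d$ without boundary. Let each $P^\xi$ be the semigroup of a diffusion with a smooth elliptic generator $L_\xi$. The inverse of the diffusion matrix is a Riemannian metric, and we assume that it is complete.

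For such a generator $L$, write $\mathrm{ad}_LW=[L,W]=LW-WL$, and define

$$\mathfrak k(L)=\{W:\ \mathrm{ad}_L^{\,j}W\text{ is a vector field for every }j\ge0\}.$$

By the Leibniz rule this is a Lie algebra, and it is invariant under $\mathrm{ad}_L$. For a vector field $W$, the operator $[L,W]$ has order at most two and annihilates constants. Its second order part vanishes exactly when $W$ is a Killing field.

We use the following classical facts [10]. The Killing fields of a complete connected manifold form the Lie algebra of its isometry group, of dimension at most $d(d+1)/2$. A local isometry from a complete manifold to a connected one is onto.

Membership in $\mathfrak k(L)$ is a finite test. Let $\mathfrak k_j$ consist of the vector fields whose first $j$ iterated commutators with $L$ are vector fields. Then $\mathfrak k_{j+1}=\{W\in\mathfrak k_1:[L,W]\in\mathfrak k_j\}$. These spaces decrease strictly until they become constant, so

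$$\mathfrak k(L)=\mathfrak k_{d(d+1)/2+1}. \tag{11}$$

**THEOREM 4.1** *In this setting, under (A1), the reach $s(\eta,\xi)$ is $0$ or $\infty$. It is infinite if and only if $\Gamma_\xi$ is a diffeomorphism and*

$$L_\eta-\Gamma_\xi L_\xi\Gamma_\xi^{-1}\in\mathfrak k(L_\eta). \tag{12}$$

***Proof.*** Write $L,P$ for $L_\eta,P^\eta$, write $\tilde L,\tilde P$ for $L_\xi,P^\xi$, and put $\Gamma=\Gamma_\xi$. For $W_0\in\mathfrak k(L)$, let $W_r=\exp(r\,\mathrm{ad}_L)W_0$. The operator equation

$$\partial_r\chi_r=W_r\chi_r,\qquad\chi_0=I, \tag{13}$$

is an invariant differential equation on the isometry group. It has a solution for all $r$, consisting of isometries.

*Sufficiency.* Let $W_0$ be the vector field in (12), and put $\psi_r=\chi_r\Gamma$. Then

$$\partial_r\big(\psi_r^{-1}(L-W_r)\psi_r\big)=\psi_r^{-1}\big([L,W_r]-\partial_rW_r\big)\psi_r=0,$$

so $\psi_r\tilde L=(L-W_r)\psi_r$. For $\varphi\in C_c^\infty$, the bounded function $w(r)=\psi_r\tilde P_r\varphi$ therefore solves $\partial_rw=Lw$ with $w(0)=\Gamma\varphi$. The diffusion does not explode, so Itô's formula gives $w(r)=P_r\Gamma\varphi$. Every $r$ is good.

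*Necessity.* Let $s=s(\eta,\xi)>0$. For $0<r_0<r<s$ and $\varphi\in C^\infty_c$, (4) reads

$$(\tilde P_{r-r_0}\varphi)(\psi_r(y))=P_{r-r_0}(\varphi\circ\psi_{r_0})(y). \tag{14}$$

The right-hand side is smooth in $(r,y)$ and is annihilated by $\partial_r-L$. The function $(q,y)\mapsto\tilde P_q\varphi(y)$ is smooth up to $q=0$.

Given $(r,y)$, choose $d$ functions $\varphi$ that are coordinates near $\psi_r(y)$, and take $r_0$ close to $r$. The functions $\tilde P_{r-r_0}\varphi$ are then coordinates as well. Since $\psi$ is continuous, (14) and the inverse function theorem show that it is smooth near $(r,y)$.

Apply $\partial_r-L$ to the left-hand side of (14), and let $r_0\uparrow r$. This gives the operator identity

$$\partial_r\psi_r=L\psi_r-\psi_r\tilde L. \tag{15}$$

Its left-hand side involves only first derivatives of the test function. Comparing second order terms shows that $\psi_r$ is a local isometry from the metric of $L$ to that of $\tilde L$. It is onto by completeness and one-to-one by Lemma 2.3, so it is a diffeomorphism.

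By (15), the vector field $W_r=(\partial_r\psi_r)\psi_r^{-1}$ equals $L-\psi_r\tilde L\psi_r^{-1}$. Differentiating,

$$\partial_rW_r=-[W_r,L-W_r]=[L,W_r].$$

Thus $\mathrm{ad}_L^{\,j}W_r=\partial_r^jW_r$ is a vector field for each $j$. Hence $W_r\in\mathfrak k(L)$, and $W_r=\exp(r\,\mathrm{ad}_L)W_0$ for some $W_0\in\mathfrak k(L)$.

With $\chi_r$ from (13), the diffeomorphism $\chi_r^{-1}\psi_r$ does not depend on $r\in(0,s)$. It equals $\Gamma$, by the continuity of $\psi_r$ at $r=0$. Letting $r\to0$ in the formula for $W_r$ gives (12). ■

**COROLLARY 4.2** *Let $\sigma$ be a constant invertible matrix, and let $\beta:\mathbb R^d\to\mathbb R^d$ have bounded derivatives of all positive orders.*

*i) Consider $dX=\big(\beta(X)+\xi(t-\Delta)\big)dt+\sigma\,dB$, where the piecewise constant input takes values in a compact set $\Theta\subset\mathbb R^d$ not contained in an affine hyperplane. The delay is removable if and only if $\beta$ is affine.*

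*ii) The same criterion holds for $dX=\beta(X)dt+\sigma\,dB$ with the impulses $\Gamma_\xi(x)=x+\xi$, if $\Theta\subset\mathbb R^d$ has an interior point.*

*iii) Let $d=1$, let $X$ be as in (ii), and let the impulses be strictly increasing. The delay is removable if and only if every impulse is a translation and either $\beta$ is affine or each of these translations leaves $\beta$ invariant.*

*When the delay is not removable, a continuous sufficient statistic needs $n$ coordinates for every $n<\Delta/h$.*

***Proof.*** Lemma 2.1 gives (A1). A linear change of coordinates makes $\sigma$ the identity. We have $[L,\partial_i]=-\partial_i\beta\cdot\nabla$. If $\beta$ is affine, all constant fields belong to $\mathfrak k(L)$, and (12) holds in (i) and (ii).

Conversely, in (i) condition (12) puts all constant fields in $\mathfrak k(L_\eta)$, so each $\partial_i\beta$ is a Killing field. In (ii), $\beta-\beta(\cdot+\xi)$ is a Killing field, and differentiation in $\xi$ gives the same conclusion. The array $\partial_i\partial_j\beta_k$ is then symmetric in $(i,j)$ and antisymmetric in $(j,k)$. Such an array vanishes.

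In (iii), an increasing isometry is a translation, say by $b$, and (12) requires $(\beta-\beta(\cdot+b))\partial\in\mathfrak k(L)$. This algebra is $\mathbb R\,\partial$ if $\beta$ is affine and $\{0\}$ otherwise. The last assertion is Theorem 3.1 with $s=0$. ■

**Example.** Take Brownian motion with $\Gamma(x)=2x$. Every forecast is Gaussian and is described by two numbers, yet by Corollary 4.2 the control problem needs $n$. The reason is visible here: the variance of $\nu_t^z$, as a function of $t$, has a corner at every execution time.

### 4.2. Lévy processes

**PROPOSITION 4.3** *Consider a pure impulse model with $X(t)=x+Z(t)$, where $Z$ is a Lévy process in $\mathbb R^d$ with positive transition densities, and with one-to-one impulses. The reach of an impulse $\Gamma$ is $0$ or $\infty$. It is infinite if and only if $\Gamma(x)=Mx+b$ and, for some $\gamma\in\mathbb R^d$, the processes $MZ(t)$ and $Z(t)+\gamma t$ have the same law.*

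***Proof.*** Under the stated condition, (3) holds with $\psi_r(y)=My+b+\gamma r$.

Conversely, let $r>0$ be smaller than the reach, and let $\rho(y,y')$ be the total variation distance between $P_r(y)$ and $P_r(y')$. This is a translation invariant metric. It is continuous because $Z(r)$ has a density, and it tends to its maximal value as $|y-y'|\to\infty$. Hence it induces the Euclidean topology.

Since $\Gamma$ is one-to-one, (3) shows that $\psi_r$ preserves $\rho$. It is therefore proper, and it has dense range, so it is a bijection. By a theorem of Kivioja and Le Donne [9, Theorem 1.2], a bijective isometry of a connected nilpotent Lie group, for a left-invariant metric inducing its topology, is a translation composed with a homomorphism. So $\psi_r$ is affine, and so is its pointwise limit $\Gamma(x)=Mx+b$.

Now (3) at $y=0$ says that $MZ(r)$ has the law of a translate of $Z(r)$. The law of a Lévy process is determined by its law at one positive time. ■

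## 5. Approximate summaries

A bound on the dimension does not exclude small summaries that are nearly sufficient. This section gives a quantitative bound for diffusions when orders can be small.

Consider a pure impulse model on $\mathbb R^d$ with $dX=\beta(X)dt+\sigma(X)dB$ and generator $L$. Let $\Theta=[0,1]$, and let $\Gamma_\xi$ be the flow of a vector field $V$ at time $\xi$. Additive and proportional orders are of this form. Besides (A1) we assume:

(A3) The functions $\beta$, $\sigma$ and $V$ have bounded derivatives of all positive orders, and $\sigma\sigma^\top$ is positive definite at every point.

The metric is complete, since $\sigma$ grows at most linearly. By Theorem 4.1 and the identity $\partial_\xi(\Gamma_\xi L\Gamma_\xi^{-1})=\Gamma_\xi[V,L]\Gamma_\xi^{-1}$, the delay is removable if and only if $V\in\mathfrak k(L)$. If it is not, let $m$ be the least integer for which $A=\mathrm{ad}_L^{\,m}V$ is not a vector field. Then $A$ has order two, and $1\le m\le d(d+1)/2+1$ by (11).

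### 5.1. An exponential lower bound

**THEOREM 5.1** *Assume (A1), (A3) and that the delay is not removable. For every $x\in\mathbb R^d$ there are $\kappa>0$ and $n_0$, independent of $h$, with the following property. If $n\ge n_0$ and $h\le\Delta/(2n+2)$, there are $2^n$ free configurations, with position $x$ and $n$ pending orders, any two of which satisfy*

$$\varrho(z,z')\ge\kappa\,n^{-(m+1)}.$$

***Proof.*** We make the argument of Lemma 3.3 quantitative. The forecasts of one configuration lie on a surface, and we measure how far the forecasts of the other are displaced from it.

*Step 1: uniform estimates.* Let $\mathcal S$ be the Schwartz space. Consider products $Q$ of operators $P_t$ and $\Gamma_\xi$ with total time at most $\Delta$ and total size at most $1$. Each has the form $Q\varphi(y)=\mathbb E\varphi(\Xi(y))$, where $\Xi$ is the flow, over a time at most $\Delta+1$, of an equation whose coefficients alternate between $(\beta,\sigma)$ and $(V,0)$.

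The standard estimates for stochastic flows [12, Chapter 4] bound all moments of the derivatives of $\Xi$ and give $\mathbb E(1+|\Xi(y)|)^{-p}\le C_p(1+|y|)^{-p}$. So the operators $Q$ are equicontinuous on $\mathcal S$, whatever the number of factors. The operators $L$ and $V$ are continuous on $\mathcal S$, and $\Gamma_\xi-I=\int_0^\xi\Gamma_\zeta V\,d\zeta$. Telescoping gives

$$Q\varphi=P_t\varphi+O(\theta)\quad\text{in }\mathcal S \tag{16}$$

if $Q$ has total time $t$ and total size at most $\theta$. Taylor's formula for $r\mapsto P_rVP_{q-r}G$ gives, uniformly for $G$ in bounded subsets of $\mathcal S$,

$$P_qVG=\Big(W_q+\frac{q^m}{m!}A\Big)P_qG+O(q^{m+1}),\qquad W_q=\sum_{i<m}\frac{q^i}{i!}\,\mathrm{ad}_L^{\,i}V. \tag{17}$$

Here $W_q$ is a vector field.

*Step 2: test functions.* Move the origin to a point where the second order part of $A$ is nonzero. Choose a quadratic form $p$ with $Ap(0)=4$.

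The functions $P_\Delta\varphi$, $\varphi\in C_c^\infty$, realize every $2$-jet at $0$. Indeed, suppose that a linear functional $J$ of the jet annihilates all of them. For $0<r<\Delta$, interior parabolic estimates show that $\varphi\mapsto J(P_r\varphi)$ is bounded on $\mathcal C_0$. It vanishes on $P_{\Delta-r}\mathcal C_0$, hence everywhere by Lemma 2.2(ii). Letting $r\to0$ gives $J=0$.

Write points of $\mathbb R^{d+2}$ as $w=(w_0,\bar w,w_{d+1})$ with $\bar w\in\mathbb R^d$. We choose $\varphi\in C_c^\infty(\mathbb R^d;\mathbb R^{d+2})$ and put $U^*=P_\Delta\varphi$. First choose the last $d+1$ components so that

$$\bar U^*(y)=y+O(|y|^3),\qquad U^*_{d+1}(y)=p(y)+O(|y|^3).$$

There is $a>0$ such that the following holds whenever $(\bar U,U_{d+1})$ is close enough to $(\bar U^*,U^*_{d+1})$ in $C^2$. The map $\bar U$ is a diffeomorphism of $\{|y|<2a\}$ onto a set containing $\{|\bar w|<a\}$, and $H=U_{d+1}\circ\bar U^{-1}$ satisfies

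$$AU_{d+1}(y)-\nabla H(\bar w)\cdot A\bar U(y)\ge2,\qquad|y|<2a,\quad|\bar w|<a. \tag{18}$$

This is possible because, for $U^*$, the left-hand side equals $4$ at $y=\bar w=0$.

Next, by Lemma 2.2(ii), choose $\varphi_0$ so that $U_0^*(0)>3/4$ and $|U^*_0(y)|<1/8$ for $|y|\ge a$. Fix $\chi\in C_c^\infty(\mathbb R^{d+2})$ with values in $[0,1]$, equal to $1$ near $U^*(0)$ and supported in $\{w_0>1/2,\ |\bar w|<a/2\}$.

*Step 3: the configurations.* Let $\ell=\Delta/(2n+2)$. For $\omega\in\{0,1\}^n$ take the orders

$$\delta_i=\Delta/2+i\ell,\qquad\xi_i=\omega_i\theta/n,$$

where $\theta\in(0,1]$ will be fixed independently of $n$. These configurations are free.

Let $z,z'$ correspond to $\omega\ne\omega'$, and let $j$ be the last index at which they differ, say $\omega_j=0$ and $\omega_j'=1$. Put

$$q=\ell/2,\qquad t=\delta_j-q,\qquad\xi=\theta/n,\qquad\lambda=\xi q^m/m!.$$

Let $R$ be the common kernel from $\delta_j$ to $t+\Delta$, and define

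$$F_\zeta=P_q\Gamma_\zeta R\varphi\quad(0\le\zeta\le\xi),\qquad U=F_0.$$

Then $\langle\nu_t^z,\varphi\rangle=U(X(t))$ and $\langle\nu_t^{z'},\varphi\rangle=F_\xi(X'(t))$.

By (16), $F_\zeta=U^*+O(\theta)$ in $\mathcal S$. We can therefore fix $\theta$, $b>0$ and $p_0>0$, independently of $n$, $\omega$ and $\omega'$, so that:

- $U$ has the properties in Step 2, including (18);
- $\chi(F_\zeta(y))=0$ for $|y|\ge a$, and $\chi(F_\zeta(y))=1$ for $|y|<b$;
- $\mathbb P(|X'(t)|<b)\ge p_0$.

For the last property, apply (16) to a bump function supported in $\{|y|<b\}$. Its expectation under $P_t(x)$ has a positive minimum over $t\in[\Delta/2,\Delta]$.

With $H$ defined from $U$, put

$$\Phi(w)=\chi(w)\big(w_{d+1}-H(\bar w)\big).$$

This function has a fixed compact support, and each of its derivatives is bounded uniformly in $n,\omega,\omega'$. By construction,

$$\Phi(U(y))=0\qquad\text{for all }y\in\mathbb R^d. \tag{19}$$

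*Step 4: the displacement.* Since $\partial_\zeta F_\zeta=P_qV\Gamma_\zeta R\varphi$, (17) gives

$$\partial_\zeta F_\zeta-W_qF_\zeta=\frac{q^m}{m!}\big(AF_\zeta+O(1/n)\big).$$

Let $y_\zeta$ be the integral curve of $W_q$ started at $y$, where $|y|<a$. Integrating the derivative of $\zeta\mapsto F_\zeta(y_{\xi-\zeta})$ over $[0,\xi]$ yields

$$F_\xi(y)=U(y_\xi)+\lambda\big(AU(y)+O(1/n)\big).$$

Suppose $\chi(F_\xi(y))\ne0$. For large $n$ we then have $|y_\xi|<2a$ and $|\bar U(y_\xi)|<a$. Taylor's formula for $H$ and (18) give

$$F_{\xi,d+1}(y)-H(\bar F_\xi(y))=\lambda\Big(AU_{d+1}(y)-\nabla H(\bar U(y_\xi))\cdot A\bar U(y)+O(1/n)\Big)\ge\lambda.$$

Hence $\Phi(F_\xi(y))\ge\lambda\chi(F_\xi(y))$ for every $y$, provided $n\ge n_0$. Together with (19), this gives

$$\mathbb E\Phi\big(\langle\nu_t^{z'},\varphi\rangle\big)-\mathbb E\Phi\big(\langle\nu_t^{z},\varphi\rangle\big)\ge p_0\lambda. \tag{20}$$

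*Step 5: return to values.* Let $k\in\mathbb R^{d+2}$ and $M=\|k\cdot\varphi\|$. For $|u|\le M$,

$$e^{iu}=e^{-iM}+ie^{-iM}(u+M)^+-\int_{-M}^Me^{iK}(u-K)^+\,dK.$$

Apply (8) to the functions $k\cdot\varphi-K$. The characteristic functions of $\langle\nu_t^z,\varphi\rangle$ and $\langle\nu_t^{z'},\varphi\rangle$ then differ at $k$ by at most $(2M+4M^2)\varrho(z,z')$.

The integral $\int(1+|k|^2)|\hat\Phi(k)|\,dk$ is uniformly bounded. By Fourier inversion, the left-hand side of (20) is at most $C\varrho(z,z')$. Since $\lambda$ is bounded below by a positive multiple of $n^{-(m+1)}$, the theorem follows. ■

**COROLLARY 5.2** *Under the assumptions of Theorem 5.1, suppose that the free configurations with position $x$ are encoded by $N$ bits, and that the code determines $v$ within $\varepsilon$ for every reward with $f=g=0$ and $\|c\|\le1$. There is $\kappa'>0$ such that, for all sufficiently small $h$ and $\varepsilon$,*

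$$N\ge\kappa'\min\big(\Delta/h,\ \varepsilon^{-1/(m+1)}\big).$$

***Proof.*** Take the largest $n$ with $h\le\Delta/(2n+2)$ and $\kappa n^{-(m+1)}>2\varepsilon$. The $2^n$ configurations of Theorem 5.1 must have different codes. ■

For proportional orders on a scalar Brownian motion, $m=1$. For additive orders on a scalar diffusion with constant noise and a non-affine drift, $m=2$. When $h$ is small enough, a table of states in these models needs at least $\exp(\kappa''\varepsilon^{-1/2})$ and $\exp(\kappa''\varepsilon^{-1/3})$ entries, respectively, for some $\kappa''>0$.

### 5.2. Remarks

Under (A1)-(A2), the results determine what happens to the state when the decision lag is removed, the first extension proposed in [18]. If the delay is removable, the limit $h\to0$ is a question about the undelayed problem (6), whose state space does not depend on $h$. Otherwise the dimension of every continuous sufficient statistic tends to infinity at least like a multiple of $1/h$. This is the order of the dimension used in [5, 18].

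Our bounds concern summaries of the state. They do not bound the running time of algorithms, and a special reward may be easier than a generic one. We do not claim that the exponent in Corollary 5.2 is optimal. Degenerate models that violate (A2), such as the hedging example of [5], are not covered.
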